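# SPECTRAL ORDERINGS OF VERTEX-TRANSITIVE GRAPHS AND THE EIGENVALUE BOUND FOR THE 2-SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral algorithm for envelope reduction numbers the vertices of a graph by sorting an eigenvector of the second Laplacian eigenvalue $\lambda$. George and Pothen observed that on "uniform" meshes the resulting 2-sum is close to the lower bound $\lambda(n^3-n)/12$. We ask whether symmetry forces this behavior when the eigenvector is drawn at random from its eigenspace. For a connected vertex-transitive graph of degree $\Delta$, we prove that the expected 2-sum exceeds the bound by a factor of at most $2\sqrt3/\pi+C(\Delta/\delta)m^{-1/5}$. Here $m$ is the multiplicity of $\lambda$, $\delta$ is the least degree of an orbit of edges, and $C$ is an absolute but ineffective constant. Thus the algorithm is a constant-factor approximation on vertex-transitive graphs that have bounded degree or are also edge-transitive. The constant $2\sqrt3/\pi\approx1.103$ and the order of the dependence on $\Delta/\delta$ are best possible. A constant factor also holds for connected graphs of bounded degree with a bounded number of vertex orbits, such as periodic finite element meshes.

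**Key words.** 2-sum problem, envelope reduction, Fiedler vectors, Laplacian matrices, periodic meshes, spectral ordering, vertex-transitive graphs.

**AMS subject classifications.** 65F50, 05C50, 05C25, 68W25.

## 1. Introduction.

We prove a performance guarantee for the spectral ordering algorithm of Barnard, Pothen, and Simon [3]. George and Pothen [12] showed that this algorithm rounds a relaxation of the 2-sum problem. On a graph with $n$ vertices and second Laplacian eigenvalue $\lambda$, the relaxation has the value
$$L(G)=\lambda(n^3-n)/12,$$
a lower bound first found by Juvan and Mohar [13]. In the experiments of [12] the gap between the spectral 2-sum and $L(G)$ was below ten percent on triangulated spheres, and usually larger on irregular meshes. The small gaps were attributed to uniform degrees and simple geometry.

Does some notion of uniformity guarantee a small gap? Equal degrees do not (Section 7). We consider instead graphs that look the same from every vertex. Their second eigenvalue is often multiple, so we sort a random vector from the eigenspace. For the resulting ordering $\alpha$ of a connected vertex-transitive graph we prove
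$$\mathbb E\,\sigma_2^2(G,\alpha)\le\Big(\frac{2\sqrt3}{\pi}+C\,\frac{\Delta}{\delta}\,m^{-1/5}\Big)L(G).$$
The degree is $\Delta$, the multiplicity of $\lambda$ is $m$, and $\delta\ge 1$ is the least degree of an edge orbit. In particular, at bounded degree a single eigenvalue determines the minimum 2-sum up to a constant factor. If also $m\to\infty$, it determines the minimum asymptotically to within 10.3 percent.

The difficulty is that sorting is not a Lipschitz operation. The eigenvector changes little along an edge, but the edge becomes long if many other components fall between the values at its ends. We rule this out by a dichotomy. Either the eigenspace embeds the graph in a circle, or the embedding is essentially at least two-dimensional at every scale above a natural bound on the edge lengths.

Spectral orderings are known to solve noiseless seriation problems, and their 2-sum formulations, under nondegeneracy conditions [1, 11]. For general graphs, Blum, Konjevod, Ravi, and Vempala [5] obtained a polylogarithmic approximation of the 2-sum by sorting a random projection of a semidefinite solution. Our analysis of a sorted projection follows their approach and Feige's use of volumes [10]. In those papers the points are spread out by constraints or by construction, whereas we must deduce this from the eigenvalue equation.

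Spectral embeddings of transitive graphs are studied by Lyons and Oveis Gharan [14]. Burq and Letrouit [8] show that random vectors in large eigenspaces of such graphs have approximately Gaussian entries. This suggests our leading constant, but convergence in distribution does not control ranks at the scale of an edge. Our dichotomy is in the spirit of the scaling limits of Benjamini, Finucane, and Tessera [4]. Its one deep ingredient is a structure theorem of Tessera and Tointon [15], which builds on [6, 7]. We know of no earlier constant-factor guarantee for the spectral 2-sum on vertex-transitive graphs of bounded degree.

The paper is organized as follows. Section 2 introduces the embeddings, and Section 3 proves the growth estimate. Section 4 estimates the length of one edge in the ordering, and Section 5 deduces the main theorem. Section 6 treats periodic meshes and envelope parameters. Section 7 gives examples showing sharpness, and Section 8 concludes.

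## 2. Orderings and embeddings.

**2.1. The spectral ordering.** Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and Laplacian matrix $Q$. Let $U$ be the eigenspace of $\lambda=\lambda_2(Q)$, and let $m=\dim U$. The 2-sum of a bijection $\alpha:V\to\{1,\dots,n\}$ is
$$\sigma_2^2(G,\alpha)=\sum_{vw\in E}(\alpha(v)-\alpha(w))^2 .$$
Every real or complex vector $y$ with mean zero satisfies
$$\sum_{vw\in E}|y(v)-y(w)|^2\ge\lambda\sum_v|y(v)|^2. \tag{2.1}$$
Taking $y=\alpha-(n+1)/2$ gives $\sigma_2^2(G,\alpha)\ge L(G)$.

A *random spectral ordering* numbers the vertices in nondecreasing order of $f$, where the direction of $f\in U$ is uniformly random. Ties may be broken in any way. In exact arithmetic, this is the distribution of $f$ produced by inverse iteration from a Gaussian starting vector orthogonal to the constants.

We write $\operatorname{Avg}$ for an average over vertices, and $\mathbb E$ for the expectation over $f$. Connectivity will often be used in the following form.

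LEMMA 2.1. *If a map from $V$ to a metric space takes at most $q$ values, and changes by at most $\epsilon$ along each edge, then its image has diameter at most $(q-1)\epsilon$.*

*Proof.* Identifying vertices with equal values gives a connected graph on at most $q$ vertices. □

**2.2. Embeddings of a vertex-transitive graph.** Through Section 5 we assume that $\Gamma=\operatorname{Aut}(G)$ is transitive on $V$, and we denote the degree by $\Delta$. Each orbit of $\Gamma$ on $E$ is a regular spanning subgraph. Let $\delta$ be the least degree of these subgraphs, and put
$$\ell=\min\{2,\sqrt{2\lambda/\delta}\},\qquad\text{so that}\qquad |E|\,\ell^2\le(\Delta/\delta)\lambda n. \tag{2.2}$$

Let $W\subseteq U$ be a $\Gamma$-invariant subspace of dimension $k\geq1$. Choose a basis $\phi_1,\dots,\phi_k$ that is orthonormal for the inner product $\operatorname{Avg}(\phi\phi')$. The *embedding by $W$* is
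$$x_v=k^{-1/2}(\phi_1(v),\dots,\phi_k(v))\in\mathbb R^k .$$
The group acts orthogonally on $\mathbb R^k\cong W$, with $\gamma x_v=x_{\gamma v}$.

LEMMA 2.2. *The embedding by $W$ has the following properties.*

(a) *$|x_v|=1$, $\operatorname{Avg}x_v=0$, and $\operatorname{Avg}\langle x_v,y\rangle^2=|y|^2/k$ for all $y\in\mathbb R^k$.*

(b) *$\sum_{vw\in E}|x_v-x_w|^2=\lambda n$, and $|x_v-x_w|\le\ell$ for every edge $vw$.*

(c) *If $f$ lies in the complexification of $W$ and $\operatorname{Avg}|f|^2=1$, then $|f(u)-f(v)|\le\sqrt k\,|x_u-x_v|$ for all $u,v$.*

*Proof.* The two averages in (a) express that the $\phi_i$ are orthonormal and orthogonal to the constants. Hence $\operatorname{Avg}|x_v|^2=1$, and $|x_v|$ is constant by transitivity. The sum in (b) follows from $\phi_i^TQ\phi_i=\lambda n$. Each edge orbit has at least $n\delta/2$ edges, all of the same length, which gives the bound $\ell$. Part (c) is the Cauchy–Schwarz inequality. □

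By (a), for every $v$ there is a vertex $u$ with $\langle x_u,x_v\rangle\le0$, and thus $|x_u-x_v|\ge\sqrt2$.

## 3. Growth of the embedding.

Let $\mu_W(r)$ be the fraction of vertices $u$ with $|x_u-x_v|\le r$ in the embedding by $W$. It does not depend on $v$.

THEOREM 3.1. *For each $1\le s<2$ there is a constant $C_s$, depending only on $s$, such that if $m\ge3$ then*
$$\mu_U(r)\le C_s r^s\qquad\text{for all } r\ge\ell .$$

The cycle shows that the hypothesis $m\ge3$ is needed. We first treat the case in which many symmetries commute, and then reduce the general case to it.

**3.1. Commuting symmetries.** The idea is to find two plane waves in $W$. A short integer relation between their frequencies would produce a wave of lower frequency, which (2.1) forbids.

LEMMA 3.2. *Let $W\subseteq U$ be invariant, of dimension $k\ge3$. Suppose that a subgroup $A\le\Gamma$ has at most $q$ orbits on $V$ and acts on $W$ by commuting maps. Then $\mu_W(r)\le100q^2kr^2$ for $r\ge\ell$.*

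*Proof.* Put $\epsilon=\sqrt k\,\ell$. We may assume $q\epsilon\le1/10$, since otherwise the bound exceeds one.

The complexification of $W$ has a basis of common eigenvectors of $A$. Such a vector satisfies $f(\gamma v)=\chi(\gamma)f(v)$ for a character $\chi$ of $A$. Normalize it by $\operatorname{Avg}|f|^2=1$. Its modulus takes at most $q$ values and changes by at most $\epsilon$ along an edge. Lemma 2.1 therefore gives $|f|\ge0.9$ everywhere.

It follows that each character occurs at most once, since a two-dimensional space of functions contains a nonzero function vanishing at a given vertex. Further, no character that occurs is real. Otherwise $\bar f$ would be proportional to $f$, and we could take $f$ real. Having mean zero, it would then jump by at least $1.8>\epsilon$ along some edge.

Since $k\ge3$, we can choose normalized eigenvectors $f_1,f_2$ whose characters are nontrivial and satisfy $\chi_2\ne\chi_1^{\pm1}$. Put $z_j=f_j/|f_j|$, and let $\theta_j(v,w)$ be the principal argument of $z_j(w)/z_j(v)$. For any two vertices, $|f_j(v)-f_j(w)|^2\ge0.81\cdot4\sin^2(\theta_j/2)$, and so
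$$\theta_j(v,w)^2\le3.1\,|f_j(v)-f_j(w)|^2. \tag{3.1}$$
Thus $|\theta_j|\le2\epsilon$ on edges, and $\sum_E\theta_j^2\le3.1\lambda n$.

*Claim. If $(a,b)\ne(0,0)$ are integers with $|a|,|b|\le1/(4q\epsilon)$, then $\chi_1^a\chi_2^b\ne1$.*

Suppose the contrary. Then $z_1^az_2^b$ is $A$-invariant, so it takes at most $q$ values. Along an edge it turns through the angle $a\theta_1+b\theta_2$, of absolute value at most $1/q$. By Lemma 2.1 it is a constant multiple of $e^{ih}$, where $h$ is real and $A$-invariant and $|h|<1$. On every edge,
$$h(w)-h(v)=a\theta_1(v,w)+b\theta_2(v,w), \tag{3.2}$$
because the two sides agree modulo $2\pi$ and differ by less than $3$.

Divide $a$, $b$, and $h$ by $\gcd(a,b)$. Equation (3.2) remains true, so $z_1^az_2^be^{-ih}$ is constant. Hence $\chi_1^a\chi_2^b=1$ holds for the coprime pair as well. Our choice of characters excludes $\max(|a|,|b|)=1$, and by symmetry we may assume $|b|\ge2$.

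Choose integers $a',b'$ with $a'b-b'a=1$, and define
$$y=z_1^{a'}z_2^{b'}e^{-ib'h/b}.$$
This function transforms under $A$ by the character $\psi=\chi_1^{a'}\chi_2^{b'}$. Since $\psi^b=\chi_1\ne1$, the character $\psi$ is nontrivial, and $y$ has mean zero. Also $|y|=1$, and by (3.2) the function $y$ turns through the angle $\theta_1/b$ along each edge. Therefore
$$\sum_{vw\in E}|y(v)-y(w)|^2\le\frac{3.1\lambda n}{b^2}<\lambda n .$$
This contradicts (2.1) and proves the claim.

Now fix $v$, and multiply the $f_j$ by scalars of modulus one so that $z_j(v)=1$. Put $J=\lfloor1/(4q\sqrt k\,r)\rfloor$. By the claim, the functions $z_1^az_2^b$ with $0\le a,b\le J$ have distinct characters, so they are orthonormal. Their sum $F$ satisfies $\operatorname{Avg}|F|^2=(J+1)^2$.

If $|x_u-x_v|\le r$, then by (3.1) and Lemma 2.2(c) every term of $F(u)$ has argument at most $4J\sqrt k\,r\le1$ in absolute value. Hence $|F(u)|\ge(J+1)^2/2$ for these $u$. We conclude that
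$$\mu_W(r)\le4/(J+1)^2\le64q^2kr^2.\qquad\square$$

**3.2. The general case.** We use the following special case of a result of Tessera and Tointon [15, Corollary 2.5]. It is essential that its constants do not depend on the degree.

THEOREM 3.3. *For each $\beta>1/2$ there are constants $D_0$ and $q$ with the following property. Let $X$ be a finite connected graph on $N$ vertices with a transitive group of automorphisms $\Gamma$. Suppose that its degree $d$ and diameter $D$ satisfy $D\ge D_0$ and $D^2\ge N/(d+1)$. Then $\Gamma$ has a normal subgroup $H$ whose orbits have diameter at most $D^\beta$ in $X$, such that $\Gamma/H$ has an abelian subgroup of index at most $q$.* □

*Proof of Theorem 3.1.* We may assume $\ell<1$. Then $U$ has no invariant line, since the embedding by a line would have an edge of length $2$. Call an invariant subspace a *block* if it is irreducible over $\mathbb R$ of dimension at least three, or is the orthogonal sum of two irreducible planes.

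Take $D_0$ and $q$ from Theorem 3.3 with $\beta=1/s$, and put $K=\max\{6400,D_0^2,200q^3\}$. We first show that every block satisfies
$$\mu_W(r)\le Kr^s\qquad(r\ge\ell). \tag{3.3}$$
Only $r<1$ needs attention. For a sum of two planes, the elements of $\Gamma$ that act as rotations on both form a subgroup of index at most four. Lemma 3.2 then gives (3.3).

Let $W$ be irreducible of dimension $k\ge3$, and suppose that $\mu=\mu_W(r)>Kr^s$. Form a graph $X$ on $V$ by joining distinct vertices whose images are within distance $r$. It contains $G$, so it is connected, and $\Gamma$ acts on it transitively. Its degree is $\mu n-1$, and its diameter satisfies
$$1/r\le D\le3/\mu .$$
The left inequality holds because some two images are at distance at least one. The right one holds because the closed neighborhoods of every third vertex on a shortest path are disjoint.

Now $D\ge1/r>K^{1/s}\ge D_0$ and $D^2\ge r^{-s}>1/\mu$, so Theorem 3.3 applies. For $\gamma\in H$,
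$$|x_{\gamma v}-x_v|\le rD^{1/s}\le(3/K)^{1/s}<1/2 .$$
The average of $x_{\gamma v}$ over $\gamma\in H$ is therefore a nonzero vector fixed by $H$. The fixed space of a normal subgroup is $\Gamma$-invariant, so $H$ acts trivially on $W$. Consequently a subgroup $A\le\Gamma$ of index at most $q$ acts on $W$ by commuting maps.

The $\Gamma$-translates of a common eigenvector of $A$ span a complex space of dimension at most $q$. Their real and imaginary parts span $W$, so $k\le2q$. Lemma 3.2 now gives $\mu\le200q^3r^2\le Kr^s$. This contradiction proves (3.3).

Finally, decompose $U$ orthogonally into blocks $W_i$ of dimensions $k_i$, leaving over at most one plane. Since $m\geq3$ there is at least one block, and so $\sum k_i\ge3m/5$. Let $d_i$ be the distance between $u$ and $v$ in the embedding by $W_i$. In the embedding by $U$,
$$|x_u-x_v|^2\ge\sum_i(k_i/m)\,d_i^2 .$$
If the left side is at most $r^2$, the blocks with $d_i>2r$ have total weight $\sum k_i/m\le1/4$. Those with $d_i\le2r$ then have total weight greater than $1/3$. Averaging over $u$ gives
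$$\mu_U(r)\le3\sum_i(k_i/m)\,\mu_{W_i}(2r)\le12Kr^s.\qquad\square$$

## 4. The length of an edge.

From now on $x$ denotes the embedding by $U$. We may take $f(u)=\langle g,x_u\rangle$, where $g$ is a standard Gaussian vector in $\mathbb R^m$. All implied constants in this section and the next are absolute.

Fix an edge $vw$. Let $\Pi(u,u')$ be the probability that both $f(u)$ and $f(u')$ lie in the closed interval with endpoints $f(v)$ and $f(w)$. Let $\Pi^\circ(u,u')$ be the same probability for the open interval. However ties are broken,
$$\operatorname{Avg}\Pi^\circ\le n^{-2}\,\mathbb E(\alpha(v)-\alpha(w))^2\le\operatorname{Avg}\Pi, \tag{4.1}$$
where the averages are over all ordered pairs $(u,u')$.

**4.1. A bound for all pairs.** Write $d(u,u')=\max\{|x_u-x_{u'}|,\ell\}$.

LEMMA 4.1. *For all $u,u'$,*
$$\Pi(u,u')\le\frac{8\ell^2}{\pi\,d(v,u)\,d(v,u')\,d(u,u')} .$$
*If $m\ge3$, then $(\operatorname{Avg}\Pi^{5/4})^{4/5}=O(\ell^2)$.*

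*Proof.* The event is unchanged by scaling $g$, and it involves only the differences among four points. Place these differences isometrically in $\mathbb R^4$, and replace $g$ by a uniform unit vector $\omega\in\mathbb R^4$. The event then implies $|\langle\omega,p\rangle|\le\ell$ for each side $p$ of the triangle $x_v,x_u,x_{u'}$. Let $a,b,c$ be the side lengths. Recall that the projection of $\omega$ on a plane is uniform in the unit disk.

Suppose that $a,b,c\ge\ell$. The triangle is inscribed in the unit sphere, so its circumradius is at most one and its area $T$ is at least $abc/4$. The constraints from two sides confine the projection of $\omega$ to a parallelogram of area $2\ell^2/T$. Hence $\Pi\le8\ell^2/(\pi abc)$.

Otherwise put $M=\max\{a,b,c,\ell\}\le2$. A one-dimensional projection of $\omega$ has density at most $2/\pi$, so $\Pi\le4\ell/(\pi M)$. The product of the three values of $d$ is at most $\ell M^2\le2\ell M$, and the first assertion follows again.

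For the second assertion, Theorem 3.1 with $s=19/10$ gives
$$I:=\operatorname{Avg}_u d(v,u)^{-15/8}\le1+C_s\int_1^\infty t^{-8s/15}\,dt=O(1).$$
For positive numbers, the inequality of arithmetic and geometric means gives
$$(abc)^{-5/4}\le\tfrac13\big((ab)^{-15/8}+(bc)^{-15/8}+(ca)^{-15/8}\big).$$
Apply this to the three values of $d$. Each term on the right involves two sides with a common vertex, so by transitivity its average is $I^2$. □

**4.2. Typical pairs.** When $m$ is large, $f(u)$ and $f(u')$ are usually almost independent of each other and of the values on the edge. We first compute the probability under exact independence.

Let $l=|x_v-x_w|$, and let $\Phi$ be the standard normal distribution function. Standard normal variables $\xi,\xi'$ that are jointly Gaussian with correlation $\rho$ satisfy the classical identity $\mathbb E\,\Phi(\xi)\Phi(\xi')=\frac14+\frac1{2\pi}\arcsin(\rho/2)$. Here $\rho=1-l^2/2$, so the probability in question is
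$$P(l):=\mathbb E\big(\Phi(f(v))-\Phi(f(w))\big)^2=\frac1\pi\int_{1-l^2/2}^1\frac{dt}{\sqrt{4-t^2}}\le\frac{l^2}{2\sqrt3\,\pi}. \tag{4.2}$$

LEMMA 4.2. *If $m\ge3$, then*
$$n^{-2}\,\mathbb E(\alpha(v)-\alpha(w))^2=P(l)+O(\ell^2m^{-1/5}).$$

*Proof.* Write $x_w-x_v=le$ with $|e|=1$, taking $e\perp x_v$ if $l=0$. Then $\langle x_v,e\rangle=-l/2$. Let $\eta(u,u')$ be the largest absolute value of
$$\langle x_u,x_v\rangle,\quad\langle x_{u'},x_v\rangle,\quad\langle x_u,e\rangle,\quad\langle x_{u'},e\rangle,\quad\langle x_u,x_{u'}\rangle .$$
By Lemma 2.2(a), $\operatorname{Avg}\eta^2\le5/m$. Call a pair *good* if $\eta\le1/48$. The other pairs form a fraction $O(1/m)$ of the total. By Hölder's inequality and Lemma 4.1, they contribute $O(\ell^2m^{-1/5})$ to the averages in (4.1).

Consider the Gaussian vector
$$(f(u)-f(v),\ f(u')-f(v),\ \langle g,e\rangle).$$
The event defining $\Pi$ says that this vector lies in a cone that depends only on $l$. Its covariance matrix $\Sigma$ differs in norm by at most $6\eta$ from
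$$\Sigma_0=\begin{pmatrix}2&1&l/2\\1&2&l/2\\l/2&l/2&1\end{pmatrix}.$$
The matrix $\Sigma_0$ is the covariance under exact independence, so it gives the cone probability $P(l)$. Its eigenvalues are $1$ and $2\pm\sqrt{1+l^2/2}$, all greater than $1/4$. For a good pair we therefore have
$$(1-\tau)\Sigma_0\preceq\Sigma\preceq(1+\tau)\Sigma_0,\qquad\tau=24\eta\le1/2 .$$
The corresponding Gaussian densities satisfy
$$\Big(\frac{1-\tau}{1+\tau}\Big)^{3/2}p_{(1-\tau)\Sigma_0}\le p_\Sigma\le\Big(\frac{1+\tau}{1-\tau}\Big)^{3/2}p_{(1+\tau)\Sigma_0}.$$
Scaling the covariance does not change the probability of a cone. Hence $\Pi^\circ=\Pi=(1+O(\eta))P(l)$ for good pairs. Since $P(l)\le\ell^2$, they contribute $P(l)+O(\ell^2m^{-1/2})$ to both averages in (4.1). □

**4.3. The circle.** For small multiplicity no randomness is needed.

LEMMA 4.3. *If $m\le2$, then sorting any nonzero $f\in U$ gives $|\alpha(v)-\alpha(w)|\le4\ell n$ on every edge.*

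*Proof.* We may assume $\ell<1$, which forces $m=2$. Let $p$ be the number of rotations in the image of $\Gamma$ in $O(2)$. The vertices split into at most two classes, each distributed evenly over a regular $p$-gon on the unit circle. Lemma 2.1 gives $2p\ell\ge\sqrt2$. Thus a closed arc of length $t$ contains a fraction at most $t/(2\pi)+\sqrt2\,\ell$ of the vertices.

Up to a positive factor, $f(u)=\cos t_u$, where $t_u\in[0,\pi]$ is the angle between $x_u$ and a fixed direction. Since $|t_v-t_w|\le\pi\ell/2$, the vertices with values between $f(v)$ and $f(w)$ lie in two arcs of at most this length. They form a fraction at most $2(\ell/4+\sqrt2\,\ell)<4\ell$. □

## 5. The 2-sum of a vertex-transitive graph.

THEOREM 5.1. *There is an absolute constant $C$ such that a random spectral ordering $\alpha$ of any connected vertex-transitive graph satisfies*
$$\mathbb E\,\sigma_2^2(G,\alpha)\le\Big(\frac{2\sqrt3}{\pi}+C\,\frac\Delta\delta\,m^{-1/5}\Big)L(G). \tag{5.1}$$
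*If $G$ is also edge-transitive, then $\delta=\Delta$ and, with $\rho=1-\lambda/\Delta$,*
$$\frac{\mathbb E\,\sigma_2^2(G,\alpha)}{L(G)}=\frac{1-(6/\pi)\arcsin(\rho/2)}{1-\rho}+O(m^{-1/5}). \tag{5.2}$$

*Proof.* If $m\le2$, Lemma 4.3 and (2.2) give $\sigma_2^2(G,\alpha)\le16(\Delta/\delta)\lambda n^3$. Both statements follow, since the main term in (5.2) is bounded.

If $m\ge3$, sum Lemma 4.2 over the edges and use (2.2):
$$\mathbb E\,\sigma_2^2(G,\alpha)=n^2\sum_{vw\in E}P(|x_v-x_w|)+O\big((\Delta/\delta)m^{-1/5}\lambda n^3\big).$$
By (4.2) and Lemma 2.2(b), the first term is at most $(2\sqrt3/\pi)\lambda n^3/12$. Since $m<n$, we have $\lambda n^3/12=(1+O(1/m))L(G)$, and (5.1) follows. In the edge-transitive case all $n\Delta/2$ edges have $l^2=2\lambda/\Delta$, and evaluating the integral in (4.2) gives (5.2). □

COROLLARY 5.2. *Consider connected Cayley graphs of bounded degree on a sequence of finite groups in which the least dimension of a nontrivial irreducible representation tends to infinity. Then*
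$$L(G)\le\min_\beta\sigma_2^2(G,\beta)\le\mathbb E\,\sigma_2^2(G,\alpha)\le(2\sqrt3/\pi+o(1))L(G).$$

*Proof.* The space $U$ is a representation with no nonzero fixed vector, so $m\to\infty$. □

This applies to the alternating groups and to the groups $SL_2(\mathbb F_p)$, with any generating sets of bounded size.

## 6. Periodic meshes and envelope parameters.

**6.1. Several orbits.** A mesh on a torus that repeats a cell with $\kappa$ nodes has at most $\kappa$ vertex orbits. The constant-factor guarantee extends to this setting.

THEOREM 6.1. *Let $G$ be connected, with maximum degree at most $\Delta$, and let $\operatorname{Aut}(G)$ have at most $\kappa$ vertex orbits. Then a random spectral ordering satisfies $\mathbb E\,\sigma_2^2(G,\alpha)\le C(\kappa,\Delta)L(G)$.*

*Proof.* Implied constants may now depend on $\kappa$ and $\Delta$. Let $R=O(1)$ bound the size of a ball of radius $\kappa$ in $G$. Every vertex is within distance $\kappa-1$ of every orbit. So each vertex orbit has at least $n/R$ elements, and each edge orbit has at least $n/(2R)$.

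Redefine $\ell=\sqrt{2R\lambda}$. Then Lemma 2.2 holds, except that the norms $|x_v|$ are only constant on orbits. By Lemma 2.1 they are within $\kappa\ell$ of one. It suffices to prove
$$\mathbb E(\alpha(v)-\alpha(w))^2=O(\ell^2n^2) \tag{6.1}$$
for each edge, and we may assume that $\ell$ is below a small constant. As before, $U$ then has no invariant line.

*The case $m\ge3$.* Fix a vertex orbit $S$. Assign to each $u$ a vertex $u^*\in S$ at distance at most $\kappa-1$; this map is at most $R$-to-one. Define $\mu_W(r)$ as a fraction of $S$, with the center in $S$.

The proof of Lemma 3.2 used neither transitivity nor unit norms, so its conclusion holds with an extra factor $R$. In the proof of Theorem 3.1, take $r\ge2\kappa\ell$ and form the graph $X$ on $S$. It is connected because $|x_{v^*}-x_{w^*}|\le r$ for every edge $vw$. Two images of $S$ are at distance at least $\sqrt2(1-\kappa\ell)-\kappa\ell\ge1$, so again $D\ge1/r$.

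Apply Theorem 3.3 to the group induced on $S$, and take preimages in $\Gamma$. The averaged vector is nonzero because $|x_v|>1/2$. A subgroup of index $q$ now has at most $\kappa q$ orbits on $V$. After increasing $K$ accordingly, the proof gives $\mu_U(r)=O(r^{19/10})$ for $r\ge2\kappa\ell$, and hence for $r\ge\ell$.

In the proof of Lemma 4.1, take $\omega$ uniform on the unit sphere of a copy of $\mathbb R^7$ containing the images of $v,w,u,u',v^*,u^*,u'^*$. Its projections on lines and planes have bounded densities. The event implies $|\langle\omega,p\rangle|\le2\kappa\ell$ for each side $p$ of the triangle $x_{v^*},x_{u^*},x_{u'^*}$, which lies on a sphere of radius at most two. The same two cases give
$$\Pi(u,u')=O\Big(\frac{\ell^2}{d(v^*,u^*)\,d(v^*,u'^*)\,d(u^*,u'^*)}\Big).$$
The averaging in Lemma 4.1, carried out on $S$, yields $\operatorname{Avg}\Pi=O(\ell^2)$. This proves (6.1).

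*The case $m=2$.* Put $a(v)=|x_v|$. The angle $\theta_{vw}$ between the images of adjacent vertices is $O(\ell)$. The component of the eigenvalue equation in the direction $x_v$ gives
$$(Qa)(v)=\lambda a(v)-\sum_{w\sim v}a(w)(1-\cos\theta_{vw})=O(\ell^2).$$
Let $\zeta=\max a-\min a$, so that $|a-1|\le\zeta$. On some edge orbit, $a$ changes by at least $\zeta/\kappa$. Hence
$$\frac n{2R}\,\frac{\zeta^2}{\kappa^2}\le a^TQa=(a-1)^TQa=O(n\zeta\ell^2),$$
and $\zeta=O(\ell^2)$.

In the notation of Lemma 4.3 we now have $f(u)=\cos t_u+O(\ell^2)$. The function $\arccos$ is Hölder continuous with exponent $1/2$. So every $u$ whose value lies between $f(v)$ and $f(w)$ has $|t_u-t_v|=O(\ell)$. The vertices split into at most $2\kappa$ classes whose directions are distributed evenly over regular $p$-gons, and Lemma 2.1 gives $1/p=O(\ell)$. There are therefore $O(\ell n)$ such vertices $u$, which proves (6.1). □

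**6.2. Envelope size and work.** Number the vertices by an ordering. The row-width $r_i$ is the largest $i-j$ such that vertex $j\le i$ equals or is adjacent to vertex $i$. The front-width $c_j$ is the number of $i$ with $i-r_i\le j<i$. As in [12], put
$$\mathrm{Esize}=\sum r_i=\sum c_j,\qquad\mathrm{Wbound}=\sum r_i^2,\qquad\mathrm{Ework}=\tfrac12\sum c_j^2 .$$

COROLLARY 6.2. *Consider connected graphs with bounded degree and a bounded number of vertex orbits.*

(a) *The minimum of $\mathrm{Wbound}$ is $\Theta(\lambda n^3)$.*

(b) *If in addition $\lambda=O(D^{-2})$, where $D$ is the diameter of $G$, then the minima of $\mathrm{Esize}$ and $\mathrm{Ework}$ are $\Theta(n^2/D)$ and $\Theta(n^3/D^2)$.*

*In each case a random spectral ordering attains the stated order in expectation.*

*Proof.* Part (a) follows from Theorem 6.1 and the inequalities $\mathrm{Wbound}\le\sigma_2^2\le\Delta\,\mathrm{Wbound}$.

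For the upper bounds in (b), first note that $\mathrm{Esize}\le(n\,\mathrm{Wbound})^{1/2}$. Next, $\sum c_j(c_j+1)/2$ counts the triples $(j,i',i)$ with $i'\le i$ and both $i',i$ counted by $c_j$. Such triples satisfy $i-r_i\le j<i'\le i$, so there are at most $\sum r_i(r_i+1)/2$ of them. Hence $2\,\mathrm{Ework}\le\mathrm{Wbound}$.

The lower bounds use standard path averaging (compare [2]). Choose a uniformly random ordered pair of vertices and a uniformly random shortest path between them. By symmetry, each vertex lies on the path with probability at most $R(D+1)/n$. With probability $j(n-j)/n^2$ the path starts among the first $j$ vertices and ends outside them, and then it meets a vertex counted by $c_j$. Thus $c_j\ge j(n-j)/(Rn(D+1))$ for every ordering. Summing these bounds and their squares completes the proof. □

For example, wrap a fixed connected periodic mesh in $d$ dimensions on a torus with $N$ cells per side. Then $D=\Theta(N)$, and a cosine test vector gives $\lambda=O(N^{-2})$. The spectral ordering therefore has expected envelope size $\Theta(n^{2-1/d})$. This is the order guaranteed in [12] for a modified nested dissection ordering.

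## 7. Examples.

**7.1. The leading constant.** The $d$-dimensional hypercube has $\lambda=2$, $m=d$, and $\rho=1-2/d$. By (5.2), the ratio of the expected spectral 2-sum to $L(G)$ tends to $2\sqrt3/\pi$. The binary numbering has 2-sum $(n/2)\sum_{i<d}4^i=L(G)$, so it is optimal, as is well known [9]. Hence $2\sqrt3/\pi$ cannot be lowered, even in a comparison with the true minimum.

The same graph shows that one cannot allow both an arbitrary eigenvector and arbitrary tie-breaking. Sort a coordinate function and break ties at random. Each of $(d-1)n/2$ edges then has expected squared length at least $n^2/24$, so the expected 2-sum is at least $(d-1)L(G)/8$.

**7.2. The factor $\Delta/\delta$.** For $t\ge3$ and $\delta\ge1$, take the vertex set $\{0,1\}\times\{1,\dots,t\}\times\{1,\dots,\delta\}$. Join two vertices when they differ in exactly one of the first two coordinates. There are two edge orbits, of degrees $\delta$ and $(t-1)\delta$, distinguished by whether their edges lie in triangles. Thus $\Delta/\delta=t$.

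The vector equal to $\pm1$ according to the first coordinate shows that $\lambda\le2\delta$. Each half of the graph is complete $t$-partite on $N=t\delta$ vertices, with second Laplacian eigenvalue $(t-1)\delta$. Applying the eigenvalue bound to the two halves, we find for every ordering that
$$\frac{\sigma_2^2(G,\alpha)}{L(G)}\ge\frac{(t-1)(N^2-1)}{8N^2-2}\ge\frac{\Delta}{14\,\delta}.$$

**7.3. Regularity is not enough.** Take two copies of a cubic expander on $n/2$ vertices. Delete one edge from each, and restore the degrees with two edges between the copies. A vector with entries $\pm1$ gives $\lambda\le8/n$, so $L(G)=O(n^2)$. Each expander has minimum 2-sum $\Omega(n^3)$, and deleting an edge reduces this by at most $n^2$. Every ordering of this cubic graph therefore exceeds $L(G)$ by a factor $\Omega(n)$.

## 8. Conclusions.

On connected graphs of bounded degree with boundedly many vertex orbits, the eigenvalue bound for the 2-sum is tight up to a constant factor. Sorting one random eigenvector attains this order in expectation. For vertex-transitive graphs we have also found the worst-case dependence on the degree and the sharp limiting constant for large multiplicity.

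The constants $C$ and $C(\kappa,\Delta)$ are ineffective, because Theorem 3.3 rests on the structure theory of approximate groups. An elementary proof of Theorem 3.1 could make them explicit. Our symmetry hypothesis also excludes typical families of meshes with boundary, and successive refinements of a triangulated sphere. Finally, Section 7.2 shows that the factor $\Delta/\delta$ is needed in a comparison with $L(G)$. We do not know whether it is needed when the spectral ordering is compared with the optimal ordering.
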